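\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{example}{Example}
\newenvironment{pf}{{\noindent\it Proof:}}{\hfill $\blacksquare$\par}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hC}{\widehat{\mathcal{C}}}
\newcommand{\hCl}{\widehat{\mathcal{C}}_{\rm lin}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
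\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\In}{{\rm In}}
\newcommand{\Rank}{{\rm Rank}}
\newcommand{\cl}{{\rm cl}}
\newcommand{\mc}{{\rm mc}}

\begin{document}

\title{Securely computing a sum over networks: capacity within a logarithmic factor and the cost of linear coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sink in a directed acyclic network with unit-capacity edges must compute, with zero error, the sum of $s$ source messages over a finite field. A wiretapper who observes any $r$ edges must learn nothing about a linear security function of the messages, and only the sources generate keys. When all messages are to be protected, we determine the secure computing capacity of every network up to a logarithmic factor. For an explicit cut parameter $\lambda_r$, no code has rate above $\lambda_r$, and linear codes achieve $\lambda_r/(16\log_2(s+1))$. We then show that linear codes can lose almost this whole factor. Over every fixed finite field there are networks on which codes over a ring of integer residues beat all linear codes by a factor $\Omega(\log s/(\log\log s)^2)$. For vector linear security functions of rank at most $\rho$ over a fixed field, the largest ratio of the capacity to the linear capacity is $O(\rho)$ and $\Omega(\rho/\log^2\rho)$, and the ratio can be polynomial in $s$. In these examples the security level $r$ grows with the network.
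\end{abstract}
\begin{IEEEkeywords}
Secure network function computation; vector linear security function; approximate capacity; nonlinear codes
\end{IEEEkeywords}

\section{Introduction}
In network function computation, a sink evaluates a \emph{target function} of messages held by several sources, and the intermediate nodes may code. The sum over a finite field is the best understood target function. Its computing capacity is $C_{\min}$, the smallest minimum cut between a source and the sink, and it is attained by a linear code obtained by reversing a multicast code \cite{koetter,AFKZ,RL}.

Guang, Bai and Yeung \cite{GBY1} added the wiretapper of secure network coding \cite{CY} to this model. The wiretapper reads any $r$ edges and must learn nothing about a \emph{security function} of the messages. For the sum under \emph{source security}, where the security function is the identity, they gave a cut-set upper bound and a linear code of rate $C_{\min}-r$. The case in which only the sum is protected is treated in \cite{GBY2,LiLi}. Xu, Ge and Liu \cite{XGL} and Xu, Chen and Ge \cite{XCG} sharpened the upper bound by adjoining to a cut a second edge set, which carries the interference from the other sources. The latter paper also introduced vector linear target and security functions, and extended the rate $C_{\min}-r$ to every vector linear security function. Zhou and Fu \cite{ZF} gave an upper bound for arbitrary functions and further linear constructions.

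Two basic questions remain. First, which parameter of the network governs the capacity? The lower bound $C_{\min}-r$ says nothing once $r\geq C_{\min}$, although the capacity may still be large. Thus the bounds above do not determine the capacity within any factor. Second, how much is lost by using linear codes? All the constructions above are linear, and \cite{XCG} ends by asking for constructions based on different ideas. We answer the first question up to a logarithmic factor under source security. For a fixed field, we answer the second up to lower-order factors, both for source security and in terms of the rank of a vector linear security function.

Linear codes are known to be insufficient when several sinks have different demands \cite{DFZ,LS,BKL}, and product constructions amplify the loss \cite{BKL}. Nonlinear codes also help under imperfect secrecy \cite{Hayashi}. Abelian groups have been used in place of vector spaces in secret sharing \cite{JK}, and Zhao and Sun \cite{ZS} embed inputs in a larger ring for secure computation. Our codes use the ideas of amplification and embedding, in a problem with one sink where linear codes are optimal without the wiretapper. Our networks are modeled on hedgegraphs, whose edges come in groups that are cut together. For hedgegraphs, logarithmic approximations of the connectivity follow from sampling and polymatroid arguments \cite{GKP,CCWZ}. Our rounding lemma plays a similar role for arbitrary acyclic networks.

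The contributions are as follows. The target function is the sum over $\F_q$ unless stated otherwise.
\begin{enumerate}
\item Under source security, for every network with $s$ sources and every $r$, the capacity $\hC$ and the linear capacity $\hCl$ satisfy
\[\frac{\lambda_r}{16\log(s+1)}\leq\hCl\leq\hC\leq\lambda_r,\]
where $\lambda_r$ is a minimum over pairs of node sets (Theorem~\ref{thm:main}). As a consequence, we find the largest security level that permits a positive source-secure rate, for every vector linear target function that involves all the sources (Corollary~\ref{cor:linear-target}).
\item For a vector linear security function of rank $r_g$, we show that $\hC\leq4(q-1)r_g\,\hCl$ on every network (Theorem~\ref{thm:rank}).
\item For every fixed field, both bounds on $\hC/\hCl$ are nearly attained on networks with two layers of relays and a suitable, growing security level. The ratio can be $\Omega(\log s/(\log\log s)^2)$ under source security. For vector linear security functions it can be $\Omega(r_g/\log^2r_g)$, and it can be $s^{\Omega(1)}$ (Theorem~\ref{thm:gap}).
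\end{enumerate}

\emph{Organization.} Section~\ref{sec:model} describes the model and the known bounds. Section~\ref{sec:upper} defines $\lambda_r$ and proves the upper bound. Section~\ref{sec:linear} proves the guarantees for linear codes. Section~\ref{sec:nonlinear} constructs the nonlinear codes, and Section~\ref{sec:conclusion} concludes.

\emph{Notation.} We write $[n]=\{1,\dots,n\}$, and $\log$ has base $2$. Entropies are measured in $q$-ary symbols, except in Section~\ref{sec:rounding}. The column space of a matrix $\bG$ is $\langle\bG\rangle$, and $\be_i$ is the $i$-th unit vector. An edge from $u$ to $v$ is written $(u,v)$, and parallel edges are counted separately.

\section{System model and related results}\label{sec:model}
\subsection{The model}
We use the model of \cite{GBY1,XCG}. A network $\cN$ is a finite directed acyclic multigraph $(\cV,\cE)$ with a set $S=\{\sigma_1,\dots,\sigma_s\}$ of sources and a sink $\gamma\notin S$. The sources have no incoming edges, and every node has a path to $\gamma$. The target function is $f(\bx)=\bx\bF$ and the security function is $g(\bx)=\bx\bG$, where $\bF\in\F_q^{s\times r_f}$ and $\bG\in\F_q^{s\times r_g}$ are nonzero and have full column rank. The sum is the case in which $\bF$ is the all-one column. Source security is the case in which $\bG$ is the identity matrix.

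In an $(\ell,n)$ code, source $\sigma_i$ holds a uniform message $M_i\in\F_q^\ell$ and a key $K_i$ that is uniform on a finite set. All messages and keys are independent. Each edge $e$ carries a vector $Y_e\in\F_q^n$. If $e$ leaves $\sigma_i$, then $Y_e$ is a function of $(M_i,K_i)$. Otherwise it is a function of the vectors on $\In(u)$, the set of edges entering the tail $u$ of $e$. The functions $f$ and $g$ are applied to $M_S=(M_1,\dots,M_s)$ coordinate by coordinate. The code is \emph{admissible} for $(\cN,f,g,r)$ if it has the following properties.
\begin{itemize}
\item \textbf{Decodability}: $f(M_S)$ is a function of $Y_{\In(\gamma)}$.
\item \textbf{Security}: $I(Y_W;g(M_S))=0$ for every $W\subseteq\cE$ with $|W|\leq r$.
\end{itemize}
The \emph{secure computing capacity} $\hC=\hC(\cN,f,g,r)$ is the supremum of $\ell/n$ over admissible codes, and is $0$ if there are none. A code is \emph{linear} if the keys are vectors over $\F_q$ and all encoding functions are $\F_q$-linear. The \emph{linear capacity} $\hCl$ is the same supremum over linear codes. Since $\ell$ and $n$ are arbitrary, this covers all vector linear codes, including linear codes over extensions of $\F_q$.

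\subsection{Known bounds for the sum}
For $A\subseteq\cV$, let $\delta(A)$ be the set of edges with tail in $A$ and head outside $A$. Then
\[C_{\min}=\min\{|\delta(A)|:A\cap S\neq\emptyset,\ \gamma\notin A\}.\]
For an edge set $C$, let $I_C$ be the set of sources that $C$ separates from $\gamma$, and let $D_C$ be the set of sources with a path to an edge of $C$. For the sum under source security, it is proved in \cite{GBY1} that
\begin{equation}\label{eq:known}
C_{\min}-r\leq\hC\leq\min(|C|-|W|),
\end{equation}
where the minimum is over $W\subseteq C$ with $|W|\leq r$, $I_C\neq\emptyset$ and $D_W\subseteq I_C$. An example in \cite{XGL,XCG} shows that this upper bound can be positive when the capacity is zero.

\section{An upper bound for the secure computing capacity}\label{sec:upper}
As in \cite{XGL,XCG}, we use one cut for a group of sources and a second cut for the remaining sources. Here the two cuts are chosen freely and may overlap.

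\begin{dfn}
A pair $(A,B)$ of node sets is a \emph{cut pair} if $S\subseteq A\cup B$, $A\cap S\neq\emptyset$ and $\gamma\notin A$. An edge of $\delta(A)\cup\delta(B)$ is \emph{exposed} if neither $A$ nor $B$ contains both of its ends. Define
\[\lambda_r=\lambda_r(\cN)=\min_{(A,B)}\max\big\{|\delta(A\cap B)|,\ |\delta(A)|+|\delta(B)|-r\big\},\]
where the minimum is over all cut pairs.
\end{dfn}

Checking the possible positions of the two ends of an edge shows that the number of exposed edges is
\begin{equation}\label{eq:exposed}
|\delta(A)|+|\delta(B)|-|\delta(A\cap B)|.
\end{equation}
Taking $B=\cV$ shows that $\lambda_r\leq C_{\min}$. For $T\subseteq S$, let $f_T(M_S)$ be the value of $f$ when the messages outside $T$ are replaced by zero.

\begin{lem}\label{lem:converse}
Let $(A,B)$ be a cut pair, let $T=A\cap S$, and let $W$ be a set of exposed edges. Every decodable $(\ell,n)$ code satisfies
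\[H(f_T(M_S)\mid Y_W)\leq n\big(|\delta(A)|+|\delta(B)|-|W|\big).\]
\end{lem}
\begin{pf}
Let $X$ denote the messages and keys of $T$, let $X'$ denote those of $S\setminus T$, and put $U=f_T(M_S)$. Fix a topological order of the edges. Induction along this order gives two facts.
\begin{enumerate}
\item If $A$ does not contain both ends of $e$, then $Y_e$ is determined by $X'$ and the vectors on the edges of $\delta(A)$ up to and including $e$.
\item If $B$ does not contain both ends of $e$, then $Y_e$ is determined by $X$ and the vectors on the edges of $\delta(B)$ up to and including $e$.
\end{enumerate}
The second fact uses that every source outside $B$ lies in $T$. Both facts apply to the edges of $W$, and the first applies to $\In(\gamma)$. Hence $(X',Y_{\delta(A)})$ determines $Y_W$ and $f(M_S)$, and therefore $U$. Likewise $(X,Y_{\delta(B)})$ determines $Y_W$.

Since $U$ is a function of $X$, and $X$ is independent of $X'$, we have $H(U)=H(U\mid X')$ and
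\[I(Y_W;X'\mid U)\leq I(Y_W,X;X'\mid U)=I(Y_W;X'\mid X)\leq H(Y_W\mid X).\]
It follows that
\begin{align*}
H(U\mid Y_W)&=H(U)+H(Y_W\mid U,X')+I(Y_W;X'\mid U)-H(Y_W)\\
&\leq H(U,Y_W\mid X')+H(Y_W\mid X)-H(Y_W)\\
&\leq H(Y_{\delta(A)}\mid X')+H(Y_{\delta(B)}\mid X)-H(Y_W).
\end{align*}
Expand the last three entropies by the chain rule in the topological order. Each $e\in W$ has a term in at least one of the first two expansions. By the two facts, the conditioning in that term determines all earlier vectors on $W$. So that term is at most the term of $e$ in $H(Y_W)$. After these cancellations, $|\delta(A)|+|\delta(B)|-|W|$ terms remain, and each is at most $n$.
\end{pf}

With $B=\cV$ and $W=\emptyset$, the lemma gives $\hC\leq C_{\min}$ for the sum and any $g$.

\begin{thm}\label{thm:upper}
If $\bF$ has no zero row and $g$ is the identity, then $\hC(\cN,f,g,r)\leq\lambda_r$.
\end{thm}
\begin{pf}
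Given a cut pair, let $W$ consist of $r$ exposed edges, or of all of them if there are fewer than $r$. Security gives $H(f_T(M_S)\mid Y_W)=H(f_T(M_S))\geq\ell$. Now apply Lemma~\ref{lem:converse} and \eqref{eq:exposed}.
\end{pf}

\begin{rmk}
Theorem~\ref{thm:upper} implies the upper bound in \eqref{eq:known}. Given $(C,W)$, let $A$ be the set of nodes that $C$ separates from $\gamma$, and let $B$ be the set of nodes reachable from $S\setminus I_C$. Then $\delta(A)\subseteq C$, $\delta(B)=\emptyset$ and $\delta(A\cap B)\subseteq C\setminus W$.
\end{rmk}

\section{Linear secure network codes for arbitrary networks}\label{sec:linear}
In this section $f$ is the sum, except in Corollary~\ref{cor:linear-target}. We first show that a random linear code succeeds unless the nodes admit a cheap labeling by subspaces. We then convert such a labeling into a cut pair.

\subsection{A sufficient condition for linear codes}
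For subspaces $P,P'$ of a vector space, put
\[d(P,P')=\dim P-\dim(P\cap P')=\dim\big((P+P')/P'\big).\]
This quantity does not increase when $P'$ is enlarged, or when the same linear map is applied to $P$ and $P'$. Let $\cH\subseteq\F_q^s$ be the hyperplane of vectors whose coordinates sum to zero.

\begin{dfn}
A \emph{labeling} $P$ assigns a subspace $P_v\subseteq\F_q^s$ to each node $v$, with $P_{\sigma_i}=\langle\be_i\rangle$. Define
\[a(P)=\sum_{(u,v)\in\cE}d(P_u\cap\cH,P_v\cap\cH),\qquad b(P)=\sum_{(u,v)\in\cE}d(P_u,P_v),\]
\[\alpha(P)=\max\{a(P),\,b(P)-r\},\qquad t(P)=\dim\big(\langle\bG\rangle\cap P_\gamma^\perp\big).\]
\end{dfn}

The next proof follows the union bound over cuts in \cite{ACLY}, with labelings in place of cuts.

\begin{lem}\label{lem:random}
Let $0<R\leq C_{\min}$. If $R\,t(P)\leq\alpha(P)$ for every labeling $P$, then $\hCl\geq R$.
\end{lem}
\begin{pf}
\emph{A random code.} Fix $n$ and put $\ell_0=\lfloor Rn\rfloor$. Source $\sigma_i$ writes a uniform vector $\bx_i$ on its outgoing edges, with $n$ symbols on each edge. Every other edge $e=(u,v)$ carries $\by_e=\by_{\In(u)}\mathbf{A}_e$, and the sink outputs $\by_{\In(\gamma)}\mathbf{D}\in\F_q^{\ell_0}$. The matrices $\mathbf{A}_e$ and $\mathbf{D}$ are independent and uniform.

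By linearity, $\by_e=\sum_i\by_e^{(i)}$ and the output is $\sum_i\mu_i(\bx_i)$, where the $i$-th terms are linear in $\bx_i$. Let $\bY_e$ be the $n\times s$ matrix with columns $\by_e^{(i)}$, and let $\bU$ be the $\ell_0\times s$ matrix with columns $\mu_i(\bx_i)$. Label each non-source node $v$ by the span of the rows of the matrices $\bY_e$ with $e\in\In(v)$. Reveal the edges in topological order. Given the past, the rows of $\bY_{(u,v)}$ are independent and uniform on the label of $u$. At the end, the rows of $\bU$ are independent and uniform on the label of $\gamma$.

\emph{Rank estimates.} Fix $W$ with $|W|\leq r$, and let $\Phi_W$ be the linear map $\bx\mapsto(\by_W,\bU\bG)$. Let $\mc(W)$ be the smallest size of an edge set that meets every path starting at a source and ending with an edge of $W$. Then $\mc(W)\leq r$, and the map $\bx\mapsto\by_W$ has rank at most $n\,\mc(W)$.

Fix a labeling $P$, and let $W_1$ be the set of edges $(u,v)\in W$ with $P_u\cap P_v\not\subseteq\cH$. Suppose that the random labeling is $P$ and that $\Phi_W(\bx)=0$. Then the rows of each $\bY_{(u,v)}$ lie in $P_u\cap P_v$, and also in $\cH$ if $(u,v)\in W$. The rows of $\bU$ lie in a fixed subspace of $P_\gamma$ of codimension $r_g-t(P)$. So this event has probability at most
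\begin{equation}\label{eq:prob}
q^{-n(b(P)+|W_1|)-\ell_0(r_g-t(P))}.
\end{equation}
Let $E$ be the set of edges $(u,v)$ with $P_u\not\subseteq\cH$ and $P_u\cap P_v\subseteq\cH$. By the definitions, $|E|=b(P)-a(P)$. On a path from a source that ends with an edge of $W\setminus W_1$, the first edge with $P_u\cap P_v\subseteq\cH$ belongs to $E$. Hence $\mc(W)\leq|W_1|+|E|$. Together with $\mc(W)\leq r$, this gives
\[b(P)+|W_1|\geq\mc(W)+\alpha(P)\geq\mc(W)+R\,t(P).\]
Let $c_0$ be the number of labelings. Summing \eqref{eq:prob} over $P$, we obtain
\[\E\,q^{-\Rank(\Phi_W)}=\Pr[\Phi_W(\bx)=0]\leq c_0\,q^{-n\,\mc(W)-\ell_0r_g}.\]

Similarly, consider the event that the labeling is $P$ and $\mu_i(\bx_i)=0$. If $P_\gamma\not\subseteq\be_i^\perp$, its probability is at most $q^{-\ell_0}$. Otherwise the set $\{v:P_v\not\subseteq\be_i^\perp\}$ contains $\sigma_i$ but not $\gamma$. Then $b(P)\geq C_{\min}$, and the probability is at most $q^{-nC_{\min}}\leq q^{-\ell_0}$. Thus $\E\,q^{-\Rank(\mu_i)}\leq c_0q^{-\ell_0}$.

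Adding these finitely many estimates, we can fix the matrices so that, for all $W$ and $i$,
\begin{equation}\label{eq:defect}
q^{n\,\mc(W)+\ell_0r_g-\Rank(\Phi_W)}\leq c_1,\qquad q^{\ell_0-\Rank(\mu_i)}\leq c_1,
\end{equation}
where $c_1$ does not depend on $n$.

\emph{Removing the leakage.} Call $\mathbf{C}\in\F_q^{\ell_0\times r_g}$ \emph{leaking} for $W$ if the linear form $\bx\mapsto{\rm tr}(\mathbf{C}^T\bU\bG)$ is a linear function of $\by_W$. By \eqref{eq:defect}, at most $c_1$ matrices are leaking for each $W$. Mark one nonzero column of every nonzero leaking matrix. Also mark every nonzero $\mathbf{c}\in\F_q^{\ell_0}$ that is orthogonal to the image of some $\mu_i$. The number of marked vectors is bounded independently of $n$. Choose for each of them a hyperplane that misses it. The intersection of these hyperplanes has dimension $\ell=\ell_0-O(1)$, and we let the columns of $\mathbf{B}$ be a basis of it.

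Each map $\bx_i\mapsto\mu_i(\bx_i)\mathbf{B}$ is onto $\F_q^\ell$. Hence $\sigma_i$ can generate a uniform $\bx_i$ with $\mu_i(\bx_i)\mathbf{B}=M_i$ as a linear function of $M_i$ and a key. The sink multiplies its output by $\mathbf{B}$ and obtains $\sum_iM_i$. Moreover $g(M_S)=\mathbf{B}^T\bU\bG$, and no nonzero matrix with all its columns in $\langle\mathbf{B}\rangle$ is leaking. So $g(M_S)$ and $\by_W$ are linear functions of the uniform vector $\bx$ that share no nonzero linear form, and they are independent. Finally, $\ell/n\to R$ as $n\to\infty$.
\end{pf}

\subsection{From labelings to cut pairs}
Let $\cN'$ be obtained from $\cN$ by inserting a new node in the middle of every edge. An admissible code for $\cN$ gives one for $\cN'$ in which the new nodes forward what they receive. Also
\begin{equation}\label{eq:subdivide}
\lambda_r(\cN)\leq\lambda_r(\cN').
\end{equation}
Indeed, a cut pair of $\cN'$ restricts to a cut pair of $\cN$, and if an edge of $\cN$ leaves a node set, then so does one of its two halves.

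\begin{lem}\label{lem:pair}
Let $P$ be a labeling of $\cN$, and let $\zeta:\F_q^s\to\F_q^t$ be a linear map that vanishes on $P_\gamma$. Put $z_i=\zeta(\be_i)$ and $Z=\{0,z_1,\dots,z_s\}$. There are a set $W$ of at most $r$ edges of $\cN'$ and subspaces $L_v\subseteq\F_q^t$, one for each node of $\cN'$, with the following properties.
\begin{enumerate}
\item $L_v=\{0\}$ for $v\in S\cup\{\gamma\}$, and $\sum_{(u,v)}d(L_u,L_v)\leq2\alpha(P)$.
\item Let $Z=Z_0\cup Z_1$ be a partition with $0\in Z_0$ and $Z_1\neq\emptyset$. Let $N$ be a node set, disjoint from $S\cup\{\gamma\}$, that contains every $v$ for which $L_v$ meets the difference set $Z_1-Z_0$. Then $\cN'$ has a cut pair $(A,B)$ and a set $W'\subseteq W$ of exposed edges such that
\[A\cap B=N,\qquad A\cap S=\{\sigma_i:z_i\in Z_1\},\qquad|\delta(A)|+|\delta(B)|-|W'|\leq2|\delta(N)|.\]
\end{enumerate}
\end{lem}
\begin{pf}
Give the new node on $(u,v)$ the label $P_u$. This changes neither $a(P)$ nor $b(P)$. Call an edge $(u,v)$ of $\cN'$ \emph{active} if $P_u\not\subseteq P_v$. Each node is the tail of at most one active edge, and no source is the tail of one.

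List the nodes in a topological order that starts with the sources. Take the longest initial segment that excludes $\gamma$ and contains the tails of at most $r$ active edges. Call its nodes \emph{early} and the other nodes \emph{late}. Let $W$ be the set of active edges with an early tail. Either $|W|=r$ or $W$ contains all active edges. So the edges with a late tail contribute at most $\max\{b(P)-r,0\}\leq\alpha(P)$ to $b(P)$. Define
\begin{align*}
L_v&=\zeta(P_v\cap\cH),&Z(v)&=\{z_i:\be_i\in P_v\}&&\text{for early }v,\\
L_v&=\zeta(P_v),&Z(v)&=\{0\}\cup\{z_i:\be_i\in P_v\}&&\text{for late }v.
\end{align*}
If the tail $u$ of an edge $(u,v)$ is early, then $d(L_u,L_v)\leq d(P_u\cap\cH,P_v\cap\cH)$. If $u$ is late, then so is $v$, and $d(L_u,L_v)\leq d(P_u,P_v)$. This proves 1).

For 2), put
\[A=N\cup\{v:Z(v)\cap Z_1\neq\emptyset\},\qquad B=N\cup\{v:Z(v)\cap Z_0\neq\emptyset\}.\]
We have $Z(\sigma_i)=\{z_i\}$ and $Z(\gamma)=\{0\}$, so $(A,B)$ is a cut pair with the stated set $A\cap S$. Any difference of two elements of $Z(v)$ lies in $L_v$, so $A\cap B=N$.

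Let $W'=(\delta(A)\cup\delta(B))\setminus\delta(N)$, and let $(u,v)\in W'$. Then $u\notin N$, so $u$ lies in exactly one of $A$ and $B$, and $v$ lies outside that set. Hence the edge is exposed and is counted once in $|\delta(A)|+|\delta(B)|$. This gives the required inequality. Furthermore, $Z(u)$ is nonempty and disjoint from $Z(v)$. So $u$ is early, since otherwise both sets contain $0$. The edge is active, since otherwise $Z(u)\subseteq Z(v)$. Thus $W'\subseteq W$.
\end{pf}

\subsection{A rounding lemma}\label{sec:rounding}
It remains to choose the partition and the set $N$. The next lemma is the main step. It turns a labeling of cost $\beta$ in dimension $t$ into a cut whose size is $\beta/t$ times a logarithm.

\begin{lem}\label{lem:rounding}
Let $t\geq1$, and let $Z\subseteq\F_q^t$ contain $0$ and span $\F_q^t$. Assign a subspace $L_v\subseteq\F_q^t$ to every node of a finite directed multigraph, and put $\beta=\sum_{(u,v)}d(L_u,L_v)$. There are a partition $Z=Z_0\cup Z_1$ into nonempty sets and a node set $N$ such that $N$ contains every $v$ for which $L_v$ meets $Z_1-Z_0$, $N$ contains no $v$ with $L_v=\{0\}$, and
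\[|\delta(N)|\leq\frac{4\beta\log|Z|}{t}.\]
\end{lem}
\begin{pf}
Fix $0<\tau_0<t/(2\log|Z|)$. For a distribution $\pi$ on $Z$ and a subspace $L$, let $h_\pi(L)$ be the entropy, in bits, of the coset $z+L$ when $z\sim\pi$. It is continuous and concave in $\pi$, and nonincreasing in $L$. It is also submodular:
\begin{equation}\label{eq:submodular}
h_\pi(L\cap L')+h_\pi(L+L')\leq h_\pi(L)+h_\pi(L').
\end{equation}
This holds because the pair $(z+L,z+L')$ determines $z+(L\cap L')$, while each member of the pair determines $z+L+L'$.

\emph{Step 1: Choosing a quotient.} For a subspace $\Gamma$, define
\[V(\Gamma)=\max_\pi\min_{L\supseteq\Gamma}\big[\dim L+\tau_0h_\pi(L)\big]=\min_\nu\max_\pi\E_{L\sim\nu}\big[\dim L+\tau_0h_\pi(L)\big].\]
Here $\nu$ ranges over distributions on the subspaces containing $\Gamma$, and the equality is the minimax theorem \cite{Sion}. Choose $\Gamma$ to minimize $V(\Gamma)-\frac12\dim\Gamma$. Since $V(\Gamma)\geq\dim\Gamma$,
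\[\tfrac12\dim\Gamma\leq V(\Gamma)-\tfrac12\dim\Gamma\leq V(\{0\})\leq\tau_0\log|Z|<\tfrac t2.\]
So $\Gamma\neq\F_q^t$, and $Z$ meets at least two cosets of $\Gamma$.

Among the optimal $\nu$ for $\Gamma$, choose one that maximizes $\E_\nu(\dim L)^2$. Its support is a chain. Otherwise we could move equal masses from two incomparable subspaces to their intersection and their sum. By \eqref{eq:submodular} this keeps $\nu$ optimal, and it increases $\E_\nu(\dim L)^2$.

We claim that
\begin{equation}\label{eq:atom}
\nu(\Gamma)\geq\tfrac12.
\end{equation}
Suppose not, and let $\Gamma'$ be the smallest member of the support other than $\Gamma$. Moving the mass of $\Gamma$ to $\Gamma'$ gives a distribution on the subspaces containing $\Gamma'$. Therefore
\[V(\Gamma')\leq V(\Gamma)+\nu(\Gamma)(\dim\Gamma'-\dim\Gamma)<V(\Gamma)+\tfrac12(\dim\Gamma'-\dim\Gamma),\]
which contradicts the choice of $\Gamma$.

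\emph{Step 2: Balanced weights.} Fix an optimal $\pi$ for $\Gamma$, and write $h=h_\pi$. The pair $(\pi,\nu)$ is a saddle point. Thus every $L$ in the support of $\nu$ minimizes $\dim L+\tau_0h(L)$ among the subspaces containing $\Gamma$. Also, $\pi$ maximizes $\E_\nu h_\pi(L)$, which is the mutual information of the channel that maps $z\in Z$ to $(L,z+L)$ with $L\sim\nu$. Put
\[\omega(z)=\E_{L\sim\nu}\log\frac1{\pi(z+L)}.\]
The Kuhn--Tucker conditions for a capacity-achieving input \cite[Theorem~4.5.1]{Gallager} say that $\omega(z)$ is at most the channel capacity for all $z\in Z$, with equality if $\pi(z)>0$. Hence
\begin{equation}\label{eq:kkt}
\omega(z')\leq\omega(z)<\infty\qquad\text{for all }z,z'\in Z\text{ with }\pi(z)>0.
\end{equation}

\emph{Step 3: A closure operator.} For $0\leq\tau\leq\tau_0$ and a subspace $P$, let
\[G_\tau(P)=\min_{L\supseteq P}\big[\dim L+\tau h(L)\big].\]
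By \eqref{eq:submodular}, the minimizers are closed under intersection. Let $\cl_\tau(P)$ be the smallest one. We need three properties.

First, $\cl_\tau$ is monotone, by the usual argument for submodular functions \cite{Topkis}. Let $P'\subseteq P$, $L'=\cl_\tau(P')$ and $L=\cl_\tau(P)$. The objective at $L+L'$ is at least its value at $L$. By \eqref{eq:submodular}, its value at $L\cap L'$ is then at most its value at $L'$. So $L'\subseteq L$.

Second, $\cl_\tau(L)=L$ for every $L$ in the support of $\nu$. Indeed, for $L'\supseteq L$,
\[\dim L'-\dim L\geq\tau_0\big(h(L)-h(L')\big)\geq\tau\big(h(L)-h(L')\big).\]

Third, $G_\tau(P)$ is continuous and piecewise linear in $\tau$. It equals $\dim P$ at $\tau=0$, and its derivative is $h(\cl_\tau(P))$ at all but finitely many points. For $P'\subseteq P$ we have $G_{\tau_0}(P')\leq G_{\tau_0}(P)$, and so
\begin{equation}\label{eq:integral}
\int_0^{\tau_0}\big[h(\cl_\tau(P'))-h(\cl_\tau(P))\big]\,{\rm d}\tau\leq\dim P-\dim P'.
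\end{equation}

\emph{Step 4: A potential.} For $z$ with $\pi(z)>0$, define
\[\phi_z(P)=\E_{L,\tau}\log\frac{\pi\big(z+\cl_\tau(L+P)\big)}{\pi(z+L)},\]
where $L\sim\nu$ and $\tau$ is independent and uniform on $[0,\tau_0]$. By Step 3, $\phi_z$ is monotone and $\phi_z(\{0\})=0$. Note that $\E_{z\sim\pi}\log\pi(z+L)=-h(L)$ for every subspace $L$. Apply \eqref{eq:integral} to $L+(P\cap P')\subseteq L+P$, whose dimensions differ by at most $d(P,P')$. This gives
\begin{equation}\label{eq:lipschitz}
\E_{z\sim\pi}\max\{\phi_z(P)-\phi_z(P'),0\}\leq\E_{z\sim\pi}\big[\phi_z(P)-\phi_z(P\cap P')\big]\leq\frac{d(P,P')}{\tau_0}.
\end{equation}

Let $Z_1=Z\cap(z+\Gamma)$ and $Z_0=Z\setminus Z_1$. Both sets are nonempty. Suppose that $P$ contains $z''-z'$ with $z''\in Z_1$ and $z'\in Z_0$. For every $L$ in the support of $\nu$ we have $\Gamma\subseteq L$, so $z+\cl_\tau(L+P)$ contains both $z+L$ and $z'+L$. By the inequality of arithmetic and geometric means,
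\[\log\frac{\pi\big(z+\cl_\tau(L+P)\big)}{\pi(z+L)}\geq\mathbf{1}[z-z'\notin L]+\frac12\log\frac{\pi(z'+L)}{\pi(z+L)}.\]
When the two cosets coincide, the right side is zero and the inequality is trivial. Since $z-z'\notin\Gamma$, averaging and using \eqref{eq:atom} and \eqref{eq:kkt} gives
\begin{equation}\label{eq:jump}
\phi_z(P)\geq\nu(\Gamma)+\tfrac12\big(\omega(z)-\omega(z')\big)\geq\tfrac12.
\end{equation}

\emph{Step 5: The cut.} Draw $z\sim\pi$ and, independently, $\xi$ uniform on $(0,\frac12]$. Put $N=\{v:\phi_z(L_v)\geq\xi\}$. By \eqref{eq:jump} and $\phi_z(\{0\})=0$, the set $N$ satisfies the two membership conditions. By \eqref{eq:lipschitz}, an edge $(u,v)$ leaves $N$ with probability at most $2d(L_u,L_v)/\tau_0$. So some outcome has $|\delta(N)|\leq2\beta/\tau_0$. There are only finitely many triples $(Z_0,Z_1,N)$, so we may let $\tau_0$ tend to $t/(2\log|Z|)$.
\end{pf}

\subsection{Approximate capacity}
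\begin{thm}\label{thm:main}
Let $f$ be the sum over $\F_q$ and let $g$ be the identity. For every network with $s$ sources and every $r\geq0$,
\[\frac{\lambda_r}{16\log(s+1)}\leq\hCl(\cN,f,g,r)\leq\hC(\cN,f,g,r)\leq\lambda_r.\]
\end{thm}
\begin{pf}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound we may assume $\lambda_r>0$. Let $P$ be a labeling with $t=t(P)=s-\dim P_\gamma\geq1$. Apply Lemma~\ref{lem:pair} to a map $\zeta$ onto $\F_q^t$ with kernel $P_\gamma$. Then $Z$ spans $\F_q^t$ and $|Z|\leq s+1$. Lemma~\ref{lem:rounding} gives a partition and a set $N$, disjoint from $S\cup\{\gamma\}$, with
\[|\delta(N)|\leq\frac{8\alpha(P)\log(s+1)}{t}.\]
Name the two parts so that $0\in Z_0$. Since $|W'|\leq r$, the cut pair from Lemma~\ref{lem:pair} and \eqref{eq:subdivide} give
\[\lambda_r(\cN)\leq2|\delta(N)|\leq\frac{16\alpha(P)\log(s+1)}{t}.\]
Thus $R=\lambda_r/(16\log(s+1))\leq C_{\min}$ satisfies the hypothesis of Lemma~\ref{lem:random}.
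\end{pf}

\begin{cor}\label{cor:linear-target}
Let $f$ be vector linear, with $\bF$ of rank $r_f$ and without zero rows, and let $g$ be the identity. Then
\[\frac{\lambda_r}{16\,r_f\log(s+1)}\leq\hCl\leq\hC\leq\lambda_r.\]
In particular, $\hC>0$ if and only if $r<|\delta(A)|+|\delta(B)|$ for every cut pair with $A\cap B=\emptyset$.
\end{cor}
\begin{pf}
In a source-secure code, the distribution of $Y_W$ is the same for all values of the messages. So we may run $r_f$ copies of a code for the sum, with independent keys, giving $\sigma_i$ the input $\bF_{ij}M_i$ in the $j$-th copy. This proves the lower bound, and the upper bound is Theorem~\ref{thm:upper}. Finally, every node has a path to $\gamma\notin A$, so $\delta(A\cap B)$ is empty exactly when $A\cap B$ is empty.
\end{pf}

\begin{thm}\label{thm:rank}
Let $f$ be the sum over $\F_q$ and let $g$ be vector linear of rank $r_g$. For every network and every $r\geq0$,
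\[\hC(\cN,f,g,r)\leq4(q-1)\,r_g\,\hCl(\cN,f,g,r).\]
\end{thm}
\begin{pf}
Assume $\hC>0$, and let $P$ be a labeling with $t(P)\geq1$. Choose a nonzero $\mathbf{g}\in\langle\bG\rangle\cap P_\gamma^\perp$, and apply Lemma~\ref{lem:pair} to $\zeta(\bx)=\bx\mathbf{g}\in\F_q$. The set $N=\{v:L_v\neq\{0\}\}$ has $|\delta(N)|\leq2\alpha(P)$.

Take an admissible $(\ell,n)$ code and regard it as a code for $\cN'$. For each nonzero $z\in Z$, use the partition with $Z_1=\{z\}$. Lemmas~\ref{lem:pair} and~\ref{lem:converse} give
\[H\Big(\sum_{i:z_i=z}M_i\ \Big|\ Y_W\Big)\leq H\Big(\sum_{i:z_i=z}M_i\ \Big|\ Y_{W'}\Big)\leq4n\,\alpha(P),\]
where $W$ is the same for all $z$. These at most $q-1$ sums determine $\sum_iz_iM_i$, which is uniform and independent of $Y_W$. Hence $\ell\leq4(q-1)n\,\alpha(P)$, and so $\hC\leq4(q-1)\alpha(P)$. Since $t(P)\leq r_g$ and $\hC\leq C_{\min}$, Lemma~\ref{lem:random} applies with $R=\hC/(4(q-1)r_g)$.
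\end{pf}

\section{Nonlinear secure network codes}\label{sec:nonlinear}
We now show that the bounds on $\hC/\hCl$ in Theorems~\ref{thm:main} and~\ref{thm:rank} are nearly attained. Throughout, $f$ is the sum over $\F_q$ and $p$ is the characteristic of $\F_q$. We begin with the idea behind the code.

\begin{example}\label{ex:z4}
Three sources each send a vector $x_i$ of length three. The sink learns $x_1+x_2+x_3$, and the wiretapper learns
\[x_2(1)+x_3(1),\qquad x_1(2)+x_3(2),\qquad x_1(3)+x_2(3).\]
Suppose that source $i$ has two message bits and adds one key $k_i$ to all three coordinates of $(M_i(1),M_i(2),0)$. The sink can remove the keys by subtracting the last coordinate. The wiretapper's observations are masked by $(k_2+k_3,\,k_1+k_3,\,k_1+k_2)$. Over $\F_2$ these masks sum to zero, and information leaks.

Now work over $\mathbb{Z}_4$ and send $(2M_i(1),2M_i(2),0)+(k_i,k_i,k_i)$. The mask is uniform on the triples with even sum. This subgroup contains $2\mathbb{Z}_4^3$, so nothing leaks. The price is that each symbol occupies two bits.
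\end{example}

In this example the price is too high. However, under tensor powers the gain in the number of hidden symbols multiplies, while the number of bits per symbol only adds.

\subsection{The networks}
Let $Q=p^c$ and $m\geq1$. Let $\Omega=(\F_Q^2)^{\otimes m}$, where the tensor product is over $\F_Q$. It has dimension $c2^m$ over $\F_p$. Let $\PP$ be the set of the $Q+1$ one-dimensional $\F_Q$-subspaces of $\F_Q^2$, and put $J=\PP^m$. For $\bj=(j_1,\dots,j_m)\in J$, let
\[L_\bj=j_1\otimes\cdots\otimes j_m\subseteq\Omega.\]
These are distinct one-dimensional $\F_Q$-subspaces. A \emph{line of direction $\bj$} is a coset of $L_\bj$. We write $\bj[i\to j]$ for $\bj$ with its $i$-th entry replaced by $j$.

Let $Z\subseteq\Omega$ contain $0$ and span $\Omega$ over $\F_p$. Let the security level $r$ be the number of lines that meet $Z$. A \emph{bundle} is a set of $r+1$ parallel edges. The network $\cN(Z)$ has a source $\sigma_z$ for each $z\in Z$, a relay $u_\Lambda$ for each line $\Lambda$ that meets $Z$, and a relay $w_\bj$ for each $\bj\in J$. Its edges are as follows.
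\begin{enumerate}
\item There is a bundle from $\sigma_z$ to $u_\Lambda$ whenever $z\in\Lambda$.
\item There is one edge from $u_\Lambda$ to $w_\bj$, where $\bj$ is the direction of $\Lambda$.
\item There is one edge from each $w_\bj$ to $\gamma$.
\item There are $|J|$ bundles from $\sigma_0$ to $\gamma$.
\end{enumerate}
Fix a basis of $\Omega$ over $\F_p$, and regard each $z$ as a column vector with entries in $\F_p\subseteq\F_q$. Regarding the messages as row vectors, define
\[g_Z(M_S)=\sum_{z\in Z}zM_z.\]
This is a vector linear security function of rank $c2^m$.

\subsection{An upper bound for linear codes}
\begin{prop}\label{prop:linear}
If $g$ is $g_Z$ or the identity, then $\hCl(\cN(Z),f,g,r)\leq\big((Q+1)/2\big)^m$.
\end{prop}
\begin{pf}
A source-secure code also protects $g_Z$, so it suffices to treat $g_Z$. Consider an admissible linear $(\ell,n)$ code, and let $W$ consist of the $r$ edges leaving the relays $u_\Lambda$. Let $\by_\Lambda$ and $\by_\bj$ be the vectors leaving $u_\Lambda$ and $w_\bj$. Then $\by_\bj=\sum_\Lambda\by_\Lambda\mathbf{A}_\Lambda$ for some matrices $\mathbf{A}_\Lambda$, where the sum is over the lines of direction $\bj$. A superscript $(z)$ denotes the contribution of $\sigma_z$. Only the sources on $\Lambda$ contribute to $\by_\Lambda$.

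The sum and the sink's observation are both linear in the messages and keys, so the decoder may be taken to be linear. Setting the inputs of all other sources to zero, we find matrices $\mathbf{D}_\bj$ such that
\[M_z=\sum_{\bj\in J}\by_\bj^{(z)}\mathbf{D}_\bj\qquad\text{for all }z\neq0.\]
The source $\sigma_0$ has coefficient zero in $g_Z$. Therefore
\[g_Z(M_S)=\sum_{\bj\in J}\mathbf{T}_\bj\mathbf{D}_\bj,\qquad\text{where }\mathbf{T}_\bj=\sum_{z\in Z}z\,\by_\bj^{(z)}.\]
Choose a point $z_\Lambda$ on each line. Summing over the lines of direction $\bj$,
\[\mathbf{T}_\bj-\sum_\Lambda z_\Lambda\,\by_\Lambda\mathbf{A}_\Lambda=\sum_\Lambda\sum_{z\in\Lambda\cap Z}(z-z_\Lambda)\,\by_\Lambda^{(z)}\mathbf{A}_\Lambda.\]
All $n$ columns of the right side lie in the $\F_q$-span of $L_\bj$, which has dimension $c$. So, given $Y_W$, each $\mathbf{T}_\bj$ takes at most $q^{cn}$ values, and $g_Z(M_S)$ takes at most $q^{cn|J|}$ values. Security requires it to take all $q^{c2^m\ell}$ values. Hence $2^m\ell\leq(Q+1)^mn$.
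\end{pf}

\subsection{Codes over a residue ring}
We first take $q=p$. Let $\cR=\mathbb{Z}/pQ^m\mathbb{Z}$. Since $|\cR|=p^{1+cm}$, an edge carries one element of $\cR$ when $n=1+cm$. Multiplication by $Q^m$ embeds the additive group of $\F_p$ in $\cR$. Fix $j_\infty\in\PP$, let $J_0=(\PP\setminus\{j_\infty\})^m$, and put $\ell=|J_0|=Q^m$.

\textbf{Construction}: Regard $M_z$ as a function from $J$ to $\F_p$ that vanishes outside $J_0$. For each $i\in[m]$, source $\sigma_z$ draws a key $k_{z,i}$ uniformly among the functions $J\to\cR$ that do not depend on the $i$-th entry. Source $\sigma_0$ also draws a uniform function $k':J\to\cR$. Put
\[x_z(\bj)=Q^mM_z(\bj)+\sum_{i\in[m]}k_{z,i}(\bj)+\mathbf{1}[z=0]\,k'(\bj).\]
An element of $\cR$ is sent through a bundle as $r+1$ uniformly random additive shares. In this way $\sigma_z$ sends $x_z(\bj)$ to the relay of the line $z+L_\bj$, and $\sigma_0$ sends $k'$ to the sink. Each $u_\Lambda$ recovers the elements sent to it and forwards their sum. Each $w_\bj$ forwards the sum of its inputs.

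\textbf{Decodability}: The sink obtains $x=\sum_zx_z-k'$. For $\bj\in J_0$ and $I\subseteq[m]$, let $\bj^I$ be obtained from $\bj$ by replacing the entries in $I$ by $j_\infty$. Then
\[\sum_{I\subseteq[m]}(-1)^{|I|}x(\bj^I)=Q^m\sum_{z\in Z}M_z(\bj).\]
Indeed, each $k_{z,i}$ cancels between $I$ and $I\cup\{i\}$ for $i\notin I$, and the messages vanish at $\bj^I$ unless $I=\emptyset$. So the sink recovers the sum.

\textbf{Security}: The wiretapper sees at most $r$ shares from any bundle, and these are independent of the messages and of the keys $k_{z,i}$ and $k'$. So it suffices to consider a wiretapper who sees the outputs of all the relays $u_\Lambda$. These determine the outputs of the relays $w_\bj$.

Consider the free $\cR$-module with a basis element $[\Lambda]$ for each line of $\Omega$. The wiretapper's view is the element $\sum_{z,\bj}x_z(\bj)[z+L_\bj]$. The contribution of the keys is uniform on the submodule $\mathcal{K}$ generated by
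\[[L_\bj]\qquad\text{and}\qquad\sum_{j\in\PP}\big[z+L_{\bj[i\to j]}\big]\qquad(\bj\in J,\ z\in Z,\ i\in[m]).\]
For $z\in\Omega$, let $\chi_\bj(z)$ be the class of $[z+L_\bj]$ modulo $\mathcal{K}$. Then $\chi_\bj$ is constant on each line of direction $\bj$, $\chi_\bj(0)=0$, and
\begin{equation}\label{eq:relation}
\sum_{j\in\PP}\chi_{\bj[i\to j]}(z)=0\qquad(\bj\in J,\ z\in Z,\ i\in[m]).
\end{equation}
Given the messages, the view is uniform on the coset $\sum_{z,\bj}M_z(\bj)\,Q^m\chi_\bj(z)$ of $\mathcal{K}$. Hence its distribution does not depend on $M_z$, provided that
\begin{equation}\label{eq:hidden}
Q^m\chi_\bj(z)=0\qquad\text{for all }\bj\in J.
\end{equation}
To establish \eqref{eq:hidden}, we apply the inversion formula for line sums in a finite plane once in each tensor factor.

\begin{lem}\label{lem:lines}
For every line $\Lambda$ of direction $\bb\in J$ and every $0\leq i\leq m$, there is a set $\cZ_i(\Lambda)\supseteq\Lambda$ of at most $Q(Q^2+Q)^i$ points, not depending on $Z$, with the following property. If $\cZ_i(\Lambda)\subseteq Z$, then $Q^i\chi_\bj$ is constant on $\Lambda$ for every $\bj$ that agrees with $\bb$ in positions $i+1,\dots,m$.
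\end{lem}
\begin{pf}
For $i=0$ take $\cZ_0(\Lambda)=\Lambda$. For $i\geq1$, consider the affine plane
\[\Pi=\Lambda+b_1\otimes\cdots\otimes b_{i-1}\otimes\F_Q^2\otimes b_{i+1}\otimes\cdots\otimes b_m.\]
It contains $Q$ lines of each direction $\bb[i\to j]$ with $j\in\PP$. Let $\cZ_i(\Lambda)$ be the union of the sets $\cZ_{i-1}(\Lambda')$ over these $Q^2+Q$ lines $\Lambda'$. It contains $\Pi$ and has the stated size.

Suppose that $\cZ_i(\Lambda)\subseteq Z$ and that $\bj$ agrees with $\bb$ after position $i$. Put $\psi_j=Q^{i-1}\chi_{\bj[i\to j]}$. The tuples $\bj[i\to j]$ and $\bb[i\to j]$ agree after position $i-1$. By induction, $\psi_j$ is constant on each line of $\Pi$ of direction $\bb[i\to j]$. By \eqref{eq:relation}, $\sum_j\psi_j=0$ on $\Pi$.

Sum this identity over the points of a line $\Lambda'\subseteq\Pi$ of direction $\bb[i\to j_i]$. The term $j=j_i$ gives $Q$ times the value of $\psi_{j_i}$ on $\Lambda'$. For $j\neq j_i$, the line $\Lambda'$ meets each line of $\Pi$ of direction $\bb[i\to j]$ exactly once, so the sum of $\psi_j$ over $\Lambda'$ does not depend on $\Lambda'$. Therefore $Q\psi_{j_i}=Q^i\chi_\bj$ is constant on $\Pi$, and in particular on $\Lambda$.
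\end{pf}

\begin{prop}\label{prop:nonlinear}
Let $q$ be any power of $p$. In each of the following cases, $\hC(\cN(Z),f,g,r)\geq Q^m/(1+cm)$.
\begin{enumerate}
\item $Z=\Omega$, and $g$ is the identity or $g_Z$.
\item $Z$ is a suitable set of at most $Q(2Q^2+2Q)^m$ points, and $g=g_Z$.
\end{enumerate}
\end{prop}
\begin{pf}
First let $q=p$. If $Z=\Omega$, Lemma~\ref{lem:lines} with $i=m$ shows that every $Q^m\chi_\bj$ is constant on every line. The subspaces $L_\bb$ span $\Omega$, so $Q^m\chi_\bj$ is constant on $\Omega$. It vanishes at $0$, so \eqref{eq:hidden} holds for all $z$. The code is thus source secure, which proves 1).

For 2), fix distinct $j',j''\in\PP$. Then $\Omega$ is the direct sum of the $2^m$ subspaces $L_\bb$ with $\bb\in\{j',j''\}^m$. Let $Z^*$ be the union of these subspaces, and let $Z$ be the union of the corresponding sets $\cZ_m(L_\bb)$. By Lemma~\ref{lem:lines}, \eqref{eq:hidden} holds for every $z\in Z^*$. Hence the messages of $Z^*$ are uniform given the view and all other messages. Since $Z^*$ spans $\Omega$ over $\F_p$, the value $g_Z(M_S)$ is uniform given the view.

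If $q=p^\kappa$, identify $\F_q$ with $\F_p^\kappa$ and run $\kappa$ independent copies of the code. The coefficients of $f$ and $g$ lie in $\F_p$, so both functions act on the copies separately. Each edge takes $|\cR|^\kappa=q^{1+cm}$ values, so the rate is unchanged.
\end{pf}

\subsection{The gap between linear and nonlinear codes}
\begin{thm}\label{thm:gap}
For every prime $p$ there is $\varepsilon_p>0$ such that the following holds for the sum over any finite field of characteristic $p$. For all sufficiently large $s$ and $\rho$, there are networks with two layers of relays, together with security levels, for which $\hCl>0$ and, respectively,
\begin{enumerate}
\item there are at most $s$ sources, $g$ is the identity, and
\[\hC/\hCl\geq\varepsilon_p\,\frac{\log s}{(\log\log s)^2};\]
\item $g$ is vector linear of rank at most $\rho$, and
\[\hC/\hCl\geq\varepsilon_p\,\frac{\rho}{(\log\rho)^2};\]
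\item there are at most $s$ sources, $g$ is vector linear, and $\hC/\hCl\geq s^{\varepsilon_p}$.
\end{enumerate}
\end{thm}
\begin{pf}
In all cases of Proposition~\ref{prop:nonlinear} we have $\hC>0$, and so $\hCl>0$ by Theorem~\ref{thm:rank}. By Proposition~\ref{prop:linear},
\begin{equation}\label{eq:ratio}
\frac{\hC}{\hCl}\geq\frac1{1+cm}\Big(\frac{2Q}{Q+1}\Big)^m.
\end{equation}
Below, implied constants depend only on $p$.

For 1) and 2), take $Z=\Omega$ and $m\geq2$, and let $Q$ be the least power of $p$ with $Q\geq m$. Then $Q\leq pm$, $c\leq1+\log m$ and $(Q/(Q+1))^m\geq1/3$. So the ratio \eqref{eq:ratio} is at least a constant times $2^m/(m\log m)$.

The number of sources is $Q^{2^m}$. For 1), take the largest $m$ with $2^m\log(pm)\leq\log s$. Then $m\leq\log\log s$, and $2^m$ is at least a constant times $\log s/\log m$. So the ratio is at least a constant times $\log s/(m\log^2m)$, which proves 1).

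The rank of $g_Z$ is $c2^m$. For 2), take the largest $m$ with $2^m(1+\log m)\leq\rho$. Then $m\leq\log\rho$, and the ratio is at least a constant times $\rho/(m\log^2m)$, which proves 2).

For 3), use the second case of Proposition~\ref{prop:nonlinear} with $Q=p$, and take the largest $m$ with $p(2p^2+2p)^m\leq s$. Then $m$ is at least a constant times $\log s$, and the ratio \eqref{eq:ratio} is at least $(4/3)^m/(m+1)$.
\end{pf}

\section{Conclusion}\label{sec:conclusion}
For the sum under source security, the cut parameter $\lambda_r$ determines the secure computing capacity of every network up to a factor $O(\log s)$, and linear codes achieve this approximation. Over each fixed field, the worst-case ratio of the capacity to the linear capacity is $(\log s)^{1-o(1)}$. For vector linear security functions of rank at most $\rho$ it is $\rho^{1-o(1)}$, and it can be polynomial in the number of sources. In particular, no linear construction can approach the secure computing capacity within a constant factor on all networks.

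Several questions remain open. We have not determined the exact capacity, and we do not know whether nonlinear codes always achieve a constant fraction of $\lambda_r$ under source security. A factor $(\log\log s)^2$ separates Theorem~\ref{thm:main} from the first part of Theorem~\ref{thm:gap}. The best exponent in the third part of Theorem~\ref{thm:gap} is also unknown.

\end{document}
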